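# A continuous convex knapsack problem with few distinct upper bounds: A sublinear exponent and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the continuous knapsack problem with separable convex utilities when its $n$ upper bounds take at most $k$ distinct values. For fixed $k$, enumeration takes about $n^k$ steps. We give an exact algorithm that takes $n^{O(k/\log\log k)}$ steps, up to a factor depending only on $k$ and a fixed polynomial in the input size. For every large fixed $k$ and large $n$, any exact algorithm that accesses the utilities only by evaluating them needs $n^{\Omega(k/\log k)}$ evaluations. For explicitly given quadratic utilities, the problem is W[1]-hard in $k$. We apply the results to subsidy allocation with tiered caps.

*Keywords:* Knapsack, Parameterized complexity, Parametric integer programming, Subsidies

## 1. Introduction

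This note concerns problem (CKP) of Levi, Perakis and Romero [13], in which a budget is divided among $n$ items, each with a convex utility and an upper bound, or *cap*. They prove that (CKP) is NP-hard, but polynomially solvable when all caps are equal. Their caps are fairness limits on the subsidy a firm may receive, and a planner may well set such limits by tier. We therefore ask how the difficulty of (CKP) grows with the number $k$ of distinct caps.

Approximation schemes and pseudo-polynomial algorithms for (CKP) are given in [14], and faster ones for two-piece utilities in [8]. Dadush et al. [4] optimize a linear function plus a nonlinear function of a few linear forms, in time that depends on the magnitude of the coefficients. For arbitrary caps, one can enumerate how many items of each cap are fully funded, which takes about $n^k$ steps. We know of no earlier exact algorithm with exponent $o(k)$.

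The closest result is that of Etscheid et al. [6]: the 0/1 knapsack problem is fixed-parameter tractable in the number of distinct weights. Since an extreme point of (CKP) has at most one partially funded item, one might expect the same here. On the negative side, Herrmann [9] shows that integer quadratic programming is W[1]-hard in the number of variables, but he uses many concave terms and polynomially many constraints. Carstensen [3] constructs parametric programs with superpolynomially many breakpoints, but with a growing number of variables.

We find that the answer lies strictly between enumeration and fixed-parameter tractability. The number of evaluations needed is governed by the number of breakpoints of a separable convex integer program in $k$ variables (Theorem 1). Our main result is that such a program has only $n^{O(k/\log\log k)}$ breakpoints, whatever its coefficients (Theorem 2). It can have $n^{\Omega(k/\log k)}$ of them (Theorem 3), and the same construction gives W[1]-hardness (Theorem 4). The upper bound is asymptotic and has large constants. We leave open the gap between $\log\log k$ and $\log k$.

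## 2. Problem formulation

Given positive integers $B,u_1,\dots,u_n$ and convex functions $f_i$, the problem is

$$
\text{(CKP)}\qquad \max\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n x_i\le B,\qquad 0\le x_i\le u_i\ \ \forall\, i .
$$

The $u_i$ take at most $k$ distinct values. An *evaluation* returns $f_i(x)$ for a chosen $i$ and $x$. Values at integers are assumed rational, and $L$ bounds their bit length, the bit lengths of $B$ and the $u_i$, and $n$. We write $C_k$ for computable quantities that depend only on $k$ and may change from line to line.

**Remark 1.** As in [13], replacing $f_i$ by $\max\{f_i,f_i(0)\}$ makes it nondecreasing. An optimal solution is converted back by setting $x_i=0$ whenever $f_i(x_i)<f_i(0)$. The case $\sum_i u_i\le B$ is then trivial.

A *program of size $(n,k)$* consists of nonnegative integers $n_1,\dots,n_k$ with sum at most $n$, positive integers $\bar u_1,\dots,\bar u_k$, integers $\alpha<\beta$, and convex functions $\varphi_j$ on $[0,n_j]$ that are rational at integers and linear between them. Put

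$$
t(y)=\sum_j \bar u_jy_j,\qquad \Phi(y)=\sum_j\varphi_j(y_j),\qquad X=\{y\in\mathbb Z^k: 0\le y_j\le n_j,\ \alpha\le t(y)\le\beta\}.
$$

The *corners* of the program are the vertices of the lower convex hull of $\{(t(y),\Phi(y)):y\in X\}$. They correspond to the linear pieces of $\lambda\mapsto\min_X(\Phi-\lambda t)$. Let $V(n,k)$ be the largest possible number of corners. It is nondecreasing in both arguments.

### 2.1. An exact algorithm

---
**Algorithm 1** (applied after Remark 1)

**for** each item $i$ **do**

1. Group the other items by their caps $\bar u_1,\dots,\bar u_k$, with $n_j$ items in group $j$.
2. Let $-\varphi_j(m)$ be the sum of the $m$ largest gains $f_{i'}(u_{i'})-f_{i'}(0)$ in group $j$. Set $\alpha=B-u_i$ and $\beta=B$.
3. Compute one point $y\in X$ for each corner.
4. For each such $y$, fully fund the best $y_j$ items of each group $j$, and give $B-t(y)$ to item $i$.

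**return** the best allocation found.

---

The following lemma goes in the opposite direction, from programs to knapsack instances.

**Lemma 1.** *Take a program of size $(n,k)$ with $X\ne\emptyset$, and a convex function $\psi$ on $[0,\beta-\alpha]$ with $|\psi|\le A$. There is an instance of (CKP) with at most $n+1$ items and $k+1$ caps whose optimal value is an explicit constant plus*

$$
\max_{y\in X}\ \psi(\beta-t(y))-\Phi(y).\tag{1}
$$

*Item $0$ has utility $\psi(x)+\Lambda x$, and every optimal extreme point gives it $\beta-t(y)$ for a maximizer $y$ of (1). The other utilities have the form $\Gamma x^2+cx$ with $\Gamma,c>0$. These utilities and $\Lambda>0$ depend only on the program and $A$.*

**Proof.** Let $B=\beta$ and $u_0=\beta-\alpha$. For each $j$ and $1\le m\le n_j$, create an item $i$ with cap $u_i=\bar u_j$, and put $p_i=\varphi_j(m-1)-\varphi_j(m)$. Let $\Gamma=2(A+\sum_i|p_i|)+1$ and $\Lambda=\Gamma(1+\max_j\bar u_j)$, and define

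$$
f_i(x)=p_ix/u_i-\Gamma x(u_i-x)+\Lambda x .
$$

The objective equals

$$
\Lambda B+\Big[\psi(x_0)+\sum_{i\ge1}p_ix_i/u_i\Big]-\Gamma\sum_{i\ge1}x_i(u_i-x_i)-\Lambda\Big(B-\sum_{i\ge0}x_i\Big).
$$

The bracket is less than $\Gamma/2$ in absolute value. Extreme points are integral, so at an extreme point each of the two penalties is zero or at least $\Gamma$. Both can vanish, since $X\neq\emptyset$. Hence both vanish at every optimal extreme point.

The numbers $y_j$ of funded items then form a point of $X$, and $x_0=\beta-t(y)$. By convexity of $\varphi_j$, the best $y_j$ items of group $j$ contribute $\varphi_j(0)-\varphi_j(y_j)$ to the bracket. □

**Theorem 1.** *(a) Algorithm 1 solves (CKP) with at most $n(V(n,k)+2)$ evaluations, in time $C_kV(n,k)L^{O(1)}$.*

*(b) Suppose that an algorithm, possibly randomized, accesses the utilities only through evaluations. If it solves every instance with at most $n$ items and $k$ caps with probability at least $2/3$, then it makes at least $\frac23V(n-1,k-1)-1$ evaluations in the worst case.*

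**Proof.** (a) Some optimal solution spends the whole budget and has all items but one, say $i$, at a bound. Up to a constant, its value is the maximum of $f_i(B-t(y))-\Phi(y)$ over $X$. The function $(t,p)\mapsto f_i(B-t)-p$ is convex and decreasing in $p$, so this maximum is attained at a corner.

We list the corners by the method of Eisner and Severance [5]. First find the leftmost and rightmost corners. Given two corners, minimize $\Phi-\lambda t$, where $\lambda$ is the slope of the segment joining them, and break ties by smallest $t$. This either finds a corner between them or shows that they are adjacent.

There are $O(V(n,k))$ minimizations for each $i$. As in [6], after clearing denominators and adding an epigraph variable for each $\varphi_j$, each is an integer linear program in $2k$ variables. Such programs are solvable in time $C_kL^{O(1)}$ [11,12].

(b) Take a program of size $(n-1,k-1)$ with $V=V(n-1,k-1)$ corners. Extend its lower hull to a convex function $\hat\Phi$ on $\mathbb R$ with rational slopes and a kink at every corner. For $\psi(x)=\hat\Phi(\beta-x)$, the maximum in (1) is zero and is attained at every corner.

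Choose a corner uniformly at random, with abscissa $t^*$, and put $x^*=\beta-t^*$. Replace $\psi$ on $[x^*-\frac12,x^*+\frac12]$ by its chord. This preserves convexity, raises $\psi(x^*)$, and changes $\psi$ at no other integer. Apply Lemma 1, using one bound $A$ for all $V$ choices. Every optimal solution is a convex combination of optimal extreme points, so it has $x_0=x^*$.

Each evaluation detects at most one of the $V$ possible modifications. A deterministic algorithm making $Q$ evaluations therefore succeeds with probability at most $(Q+1)/V$. Averaging extends this bound to randomized algorithms. □

**Remark 2.** If each $f_i$ is given as a maximum of explicitly listed affine functions, one integer program per listed function suffices. In that case (CKP) is fixed-parameter tractable in $k$.

### 2.2. An $n^{O(k/\log\log k)}$ upper bound

We arrange the corners in a tree according to their values of $t$. We then show that, after enough branching, the next branch is essentially determined by the coordinates whose ranges have recently shrunk. This happens on many time scales at once, and an entropy count shows that $k$ coordinates can support only $o(k)\log n$ bits of such branching.

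Throughout this subsection, $k$ is fixed and $n$ is a power of two exceeding a computable function of $k$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly over programs. The *class* of a real number $v\neq0$ is $\lfloor\log_2|v|\rfloor$, and zero forms its own class. The first lemma is a version of an observation of Goemans; see [16].

**Lemma 2.** *For $c\in\mathbb R^p$ and an integer $A\ge2$, the numbers $c\cdot z$ with $z\in\mathbb Z^p\cap[-A,A]^p$ lie in $O(p\log(pA))$ classes.*

**Proof.** From $2s$ nonzero classes we can pick $s$ positive values, each more than twice the previous one. Their subset sums are distinct, so $2^s\le(2sA+1)^p$. □

Fix a program with $V\ge2$ corners. For each corner except the last, choose a point $y\in X$ representing it, and let $\lambda(y)$ be the slope to the next corner. Then $t$ and $\lambda$ increase together, and

$$
y\ \text{minimizes}\ \Phi-\lambda(y)\,t\ \text{over } X.\tag{2}
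$$

By Lemma 2, differences of values of $t$ lie in at most $C_k\log n$ classes. A difference $\lambda(y)-\lambda(y')$ is a fraction whose denominator is a product of two such differences. Its numerator is an integer combination of the products $\varphi_j(m)\bar u_{j'}$, with coefficients at most $2n$ in absolute value. Hence

$$
\text{the differences }\lambda(y)-\lambda(y')\text{ lie in at most } C_kn\log^3 n\le n^2\text{ classes.}\tag{3}
$$

**The tree.** Let $q=4(k+1)$, and keep only the chosen points in their most frequent residue class modulo $q\mathbb Z^k$. A *gap* is a positive difference of $t$ between two of these points.

Let $w_0$ be a power of two exceeding all their values of $t$. If some gap is smaller than $w_\tau/n$, let $w_{\tau+1}$ be the smallest power of two exceeding all such gaps. Otherwise set $w_{\tau+1}=w_\tau/n$ and $D=\tau+1$, and stop. In both cases $w_{\tau+1}\le w_\tau/n$.

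The *nodes of level $\tau$* are the nonempty sets of points sharing a value of $\lfloor t/w_\tau\rfloor$. They form a tree with one root, whose leaves, at level $D$, are single points. By construction,

$$
\text{a set of points whose gaps are all below } w_\tau/n \text{ meets at most two nodes of level }\tau+1.\tag{4}
$$

In particular, a node has at most $2n$ children.

We also have $D\le3k$. Otherwise, for each $1\le\tau\le3k$ there is a difference $Y_\tau$ of two points with $t(Y_\tau)\in[w_\tau/2,w_\tau)$. The vectors $\sum_\tau m_\tau Y_\tau$, with integers $0\le m_\tau<n/4$, then have distinct values of $t$. This gives $(n/4)^{3k}\le(2kn^2+1)^k$, which is false for large $n$.

Next we make the tree uniform, a standard step in discretized geometry (see, for example, [2]). Regard $t$ as coordinate $0$. The *range* of a coordinate on a node is its maximum minus its minimum there. For $\tau=D-1,\dots,0$, do the following.

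1. Delete at most half the children of each level-$\tau$ node, so that their number is a power of two.
2. Classify the level-$\tau$ nodes by this number and by the classes of their $k+1$ ranges. Keep only the type containing the most points.

There are $n^{o(1)}$ types at each level, so $Vn^{-o(1)}$ points survive. All level-$\tau$ nodes now have equally many children. On each of them, coordinate $j$ has range between $\sigma_j(\tau)$ and $2\sigma_j(\tau)$, where $\sigma_j(\tau)$ is zero or a power of two, and is nonincreasing in $\tau$.

Let $n^{h(a,b)}$ be the number of level-$b$ nodes inside a level-$a$ node. Our task is to bound $h(0,D)$.

**Measuring change along the tree.** For $1\le j\le k$, let $\zeta_j(\tau)=\log_n\sigma_j(\tau)\in[0,1]$ if $\sigma_j(\tau)>0$, and $\zeta_j(\tau)=-1$ otherwise. Put $\delta_j(a,b)=\zeta_j(a)-\zeta_j(b)$.

Let $\mathcal D_\tau$ be the set of differences of two points lying in a common level-$\tau$ node. We construct linearly independent sets $\mathcal B_\tau\subseteq\mathcal D_\tau$ such that every vector of $\mathcal D_\tau$ is a combination of $\mathcal B_\tau$ with coefficients at most $n$ in absolute value. These are approximate barycentric spanners in the sense of [1].

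Start with $\mathcal B_D=\emptyset$, and obtain $\mathcal B_\tau$ from $\mathcal B_{\tau+1}$ by repeating two operations while possible:

- add a vector of $\mathcal D_\tau$ that lies outside the current span;
- swap a vector of $\mathcal D_\tau$ for a basis vector on which its coefficient exceeds $n$ in absolute value.

Consider the greatest common divisor of the maximal minors of the basis. An addition does not decrease it, by Laplace expansion. A swap multiplies it by more than $n$. It never exceeds $n^{2k}$, by Hadamard's inequality. So there are at most $k$ additions and $2k$ swaps in total.

Let $r(a,b)$ be the number of operations leading from $\mathcal B_b$ to $\mathcal B_a$, and put

$$
\mu(a,b)=r(a,b)+2\sum_{j=1}^k\delta_j(a,b).
$$

Both $h$ and $\mu$ are nonnegative and additive over consecutive intervals of levels, and $\mu(0,D)\le7k$.

**Linearizing on a node.** For a level-$\tau$ node $J$, let $\lambda_J$ and $v_J$ be the minimum and the range of $\lambda$ on $J$, and put $K_J=v_J\sigma_0(\tau)$. Let $I_j(J)$ be the interval spanned by coordinate $j$ on $J$. For $j\ge1$, let $F_j(J)$ be the slope of the chord of $\varphi_j$ over $I_j(J)$, or zero if that interval is a point.

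Let $c(J)$ be the average of $2(k+1)=q/2$ points of $J$, one attaining the minimum and one the maximum of each coordinate $0,\dots,k$. It is integral, and its $j$th coordinate is at least $2\sigma_j(\tau)/q$ from both ends of $I_j(J)$. Therefore

$$
c(J)\pm Y/q\in X\qquad\text{for all }Y\in\mathcal D_\tau.\tag{5}
$$

Note that $Y$ may come from a different node of the same level.

**Lemma 3.** *For every level-$\tau$ node $J$:*

*(i) the slope of $\varphi_j$ between consecutive integers of $I_j(J)$ is within $K_J$ of $F_j(J)$;*

*(ii) $|F(J)\cdot Y-\lambda_Jt(Y)|\le nK_J$ for all $Y\in\mathcal D_\tau$.*

**Proof.** The midpoint $m$ of two points $y,y'\in J$ lies in $X$. Applying (2) to $y$ and $y'$ gives

$$
\Phi(y)+\Phi(y')-2\Phi(m)\le\tfrac12\big(\lambda(y)-\lambda(y')\big)\big(t(y)-t(y')\big)\le K_J .
$$

Each coordinate contributes a nonnegative amount to the left side. Taking $y,y'$ extreme in coordinate $j$, we see that the chord exceeds $\varphi_j$ by at most $K_J/2$ at the midpoint of $I_j(J)$. The excess is concave and nonnegative, so it lies in $[0,K_J]$ throughout $I_j(J)$. This gives (i).

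Let $\Psi=\Phi-\lambda_Jt$. By (2), $\Psi\le\min_X\Psi+2K_J$ on $J$, and by convexity the same holds at $c=c(J)$. Using (5) and the chord estimate,

$$
-2K_J\le\Psi(c\pm Y/q)-\Psi(c)\le\pm\big(F(J)\cdot Y-\lambda_Jt(Y)\big)/q+kK_J .
$$

Since $q(k+2)\le n$, (ii) follows. □

Now let $\mathbf y$ be a uniformly random surviving point, and $N_\tau$ its level-$\tau$ node. Write $\mathbf y_W$ for its coordinates in $W\subseteq\{1,\dots,k\}$, and $H$ for Shannon entropy in base $n$. Then $H(N_b\mid N_a)=h(a,b)$. The key step is the following.

**Proposition 1.** *Let $P\ge1$ be an integer, $a\le\tau<D$, and $W,W'\subseteq\{1,\dots,k\}$. Suppose that $\delta_j(a,\tau)\le2^{-P}$ for all $j\notin W\cup W'$, and that*

$$
h(a,\tau)\ge|W'|+\mu(a,\tau)/P+11 .
$$

*Then $H(N_{\tau+1}\mid N_\tau,\mathbf y_W)=o(1)$.*

**Proof.** We may assume that level-$\tau$ nodes are not single points. We omit the arguments $(a,\tau)$ of $h,\mu,r,\delta_j$.

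*Step 1: labels.* The sum of $\eta\,(r+\#\{j:\delta_j>\eta\})$ over $\eta\in\{2^{-1},\dots,2^{-P}\}$ is at most $\mu$. Fix an $\eta$ whose term is at most $\mu/P$. Call $j\geq 1$ *heavy* if $\delta_j>\eta$, and *light* otherwise. Heavy coordinates lie in $W\cup W'$, and light ones satisfy $\sigma_j(a)\le n^\eta\sigma_j(\tau)$.

Fix a level-$a$ node $G$, and let $\mathcal Z=\operatorname{conv}G-\operatorname{conv}G\subseteq\operatorname{conv}\mathcal D_a$. Let $\pi$ be the linear map on the span of $\mathcal B_a$ that records the value of $t$, the heavy coordinates, and the coefficients on $\mathcal B_a\setminus\mathcal B_\tau$. Its rank $e$ satisfies $\eta e\le\mu/P+1/2$.

Put $R=qn^\eta$. The symmetric convex set $\pi(\mathcal Z)$ can be partitioned into at most $(1+4R)^e$ cells, so that two points of one cell differ by an element of $\pi(\mathcal Z)/R$. To see this, take a maximal $1/(2R)$-separated subset in the norm with unit ball $\pi(\mathcal Z)$, and compare volumes.

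Label each level-$\tau$ node $J\subseteq G$ by:

- the class of $v_J$;
- the coordinates of $c(J)$ in $W'$;
- the cell containing $\pi(c(J)-c(G))$.

By (3), the number of labels is at most $n^{2+|W'|+\mu/P+1/2+o(1)}\le n^{h-8}$. Hence all but a fraction $1/n$ of these nodes have a label shared by at least $n^7$ nodes. Fix such a node $J$.

The nodes with this label span disjoint intervals of $\lambda$, whose lengths are positive and agree within a factor of two. One of them, $J'$, therefore satisfies

$$
|\lambda_J-\lambda_{J'}|>n^6\max(v_J,v_{J'}).\tag{6}
$$

Put $K=\max(K_J,K_{J'})$ and $\Delta=F(J)-F(J')$. By Lemma 3(ii),

$$
|\Delta\cdot Y-(\lambda_J-\lambda_{J'})\,t(Y)|\le2nK\qquad\text{for all }Y\in\mathcal D_\tau.\tag{7}
$$

*Step 2: $|\Delta_j|\le n^3K$ for all $j\notin W$.* Call $j$ *close* if $\sigma_j(\tau)=0$ or the interiors of $I_j(J)$ and $I_j(J')$ meet. These intervals have integer endpoints, so Lemma 3(i) gives $|\Delta_j|\le2K$ for close $j$. Every $j\in W'$ is close, since $c_j(J)=c_j(J')$. It remains to treat light coordinates that are not close.

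The two labels contain the same cell, so there is $Z\in\mathcal Z/R$ such that

$$
E=c(J)-c(J')-Z
$$

satisfies $\pi(E)=0$. Thus $t(E)=0$, and $E$ vanishes on heavy coordinates. Moreover $E\in2\mathcal Z$. Hence $|E_j|\le2n$, and $E$ is a combination of $\mathcal B_a\cap\mathcal B_\tau$ with coefficients at most $2n$ in absolute value. By (7), $|\Delta\cdot E|\le4kn^2K$. The close coordinates contribute at most $4knK$ in absolute value to this inner product.

If $j$ is light and not close, then

$$
|c_j(J)-c_j(J')|\ge4\sigma_j(\tau)/q,\qquad |Z_j|\le2\sigma_j(a)/R\le2\sigma_j(\tau)/q .
$$

So $E_j$ has the sign of $c_j(J)-c_j(J')$, and $|E_j|\ge2/q$. Convexity of $\varphi_j$ gives $\Delta_jE_j\ge0$. These terms cannot cancel one another, so each is at most $8kn^2K$. Hence $|\Delta_j|\le4qkn^2K\le n^3K$.

*Step 3: prediction.* Let $y,y'\in J$ agree on $W$, and put $Y=y-y'$. By (7) and Step 2,

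$$
|\lambda_J-\lambda_{J'}|\,|t(Y)|\le2nK+kn^4K\le n^5K .
$$

By (6), $|t(Y)|<\sigma_0(\tau)/n<w_\tau/n$. So, by (4), the points of $J$ with given coordinates in $W$ meet at most two children of $J$. Including the exceptional nodes, the conditional entropy is at most $\log_n2+n^{-1}\log_n(2n)=o(1)$. □

**Theorem 2.** *For $k\ge3$ and all $n$, $V(n,k)\le C_k\,n^{O(k/\log\log k)}$. Consequently, Algorithm 1 solves (CKP) in time $C_k\,n^{O(k/\log\log k)}L^{O(1)}$.*

**Proof.** By monotonicity and the bound $V(n,k)\le(n+1)^k$, we may take $k$ large and $n$ as above. Let

$$
P=\lfloor\tfrac13\log_2\log_2k\rfloor,\qquad M=4^P,\qquad S=3\cdot2^Pk .
$$

For large $k$ we have $P\ge2$ and $M^M\le k$.

Say that coordinate $j$ *ticks* at level $\tau$ if $\lfloor2^P\zeta_j(\tau)\rfloor\ne\lfloor2^P\zeta_j(\tau-1)\rfloor$. Each coordinate ticks at most $2^{P+1}$ times. Form a list of events as follows: for $\tau=1,\dots,D$, write the event "descend to level $\tau$", followed by one event for each tick at level $\tau$. The list has at most $3k+2^{P+1}k\le S$ events.

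For a run $A$ of consecutive events, let $a(A)$ and $b(A)$ be the levels just before and just after it. Write $h(A)$ and $\mu(A)$ for the values of $h$ and $\mu$ between these levels. Let $W(A)$ be the set of coordinates that tick in $A$, and define

$$
\rho(A)=H\big(\mathbf y_{W(A)}\mid N_{b(A)}\big).
$$

For $s=0,\dots,M$, cut the list into blocks of $M^s$ events, the last possibly shorter. Let $\rho_s\ge0$ be the sum of $\rho$ over these blocks. Clearly $\rho_0\le2S$.

Consider a block $A$ of order $s\ge1$, with sub-blocks $A_1,A_2,\dots$ of order $s-1$. Let $A_{<i}$ and $A_{\le i}$ be the corresponding initial runs of $A$. Fix $i$, and put $W=W(A_{<i})$, $b=a(A_i)$ and $b'=b(A_i)$. Subadditivity and the chain rule give

$$
\begin{aligned}
\rho(A_{\le i})&\le H(\mathbf y_W\mid N_{b'})+\rho(A_i)\\
&=\rho(A_{<i})+\rho(A_i)-h(A_i)+H(N_{b'}\mid N_b,\mathbf y_W).
\end{aligned}\tag{8}
$$

The last term is always at most $h(A_i)$. We claim that it is $o(1)$ whenever

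$$
h(A_{<i})\ge M^{s-1}+\mu(A)/P+11.\tag{9}
$$

Indeed, let $b\le\tau<b'$. All ticks at levels $a(A)+1,\dots,\tau$ lie in $A_{\le i}$. So Proposition 1 applies with $a=a(A)$ and $W'=W(A_i)$, a set of size at most $M^{s-1}$. Summing over $\tau$ proves the claim.

The sub-blocks violating (9) form an initial segment. A descent contributes at most $\log_n(2n)\le2$ to $h$, so $h(A_i)\le2M^{s-1}$ for every $i$. The total of $h$ over the violating sub-blocks is thus at most $14M^{s-1}+\mu(A)/P$. Summing (8) over $i$ yields

$$
h(A)\le\sum_i\rho(A_i)-\rho(A)+14M^{s-1}+\mu(A)/P+o(1).
$$

There are at most $2S/M^s$ blocks of order $s$, because $M^s\le k\le S$. Summing over them,

$$
h(0,D)\le\rho_{s-1}-\rho_s+\frac{28S}{M}+\frac{7k}{P}+o(1).
$$

Finally, average over $s=1,\dots,M$. The differences telescope, and we obtain

$$
h(0,D)\le\frac{30S}{M}+\frac{7k}{P}+o(1)=\frac{90k}{2^P}+\frac{7k}{P}+o(1).
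$$

Since $V\le n^{h(0,D)+o(1)}$, the theorem follows. □

Telescoping an entropy over scales is in the spirit of Tao's entropy decrement argument [17].

### 2.3. An $n^{\Omega(k/\log k)}$ lower bound

We construct a program all of whose feasible points lie on a parabola. Expanding the square of a number written in a large base is a known device in hardness proofs; see Matsui [15]. Here the square must be expressed through *few* convex functions of linear forms with *small* ranges. For this we borrow the dyadic tiling of on-line multiplication [7,10] and Toom's multiplication by interpolation [18].

Let $d\ge2$ be a power of two and $N\ge2$. Let $\mathcal C=\{0,\dots,N-1\}^d$, with coordinates $z_0,\dots,z_{d-1}$.

**Proposition 2.** *There are an integer $\omega$ with $N\le\omega\le C_dN$, integer linear forms $\ell_1,\dots,\ell_m$ with $m=O(d\log d)$, and convex functions $\psi_1,\dots,\psi_m$ with the following properties. On $\mathcal C$ we have $|\ell_r|\le C_dN^2$, and $T(z)=\sum_i\omega^iz_i$ satisfies*

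$$
T(z)^2=\sum_{r=1}^m\psi_r(\ell_r(z))+\frac12\sum_iz_i^2.\tag{10}
$$

*The forms, and the values of each $\psi_r$ on the relevant integers, are computable in time $C_dN^{O(1)}$.*

**Proof.** We first partition the pairs $i<j$ into squares $I\times J$, where $I$ and $J$ are intervals of equal length. A pair with $j=i+1$ forms its own square. For any other pair, take the largest $s$ with $\lfloor j/2^s\rfloor-\lfloor i/2^s\rfloor\ge2$, and let $I\ni i$ and $J\ni j$ be the dyadic intervals of length $2^s$. All pairs of $I\times J$ give the same $s$, and the difference above is $2$ or $3$. Hence the side lengths sum to $O(d)$ for each $s$, and to $O(d\log d)$ overall. Every square satisfies

$$
\max I+\max J\le2\min J-1 .
$$

Fix a square of side $e$, and define the polynomials

$$
p(\xi)=\sum_{i\in I}z_i\xi^{\,i-\min I},\qquad Q(\xi)=\sum_{j\in J}z_j\xi^{\,j-\min J}.
$$

Interpolate $pQ$ at $0,1,\dots,2e-2$. The contribution of the square to $T^2$ becomes

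$$
2\omega^{\min I+\min J}p(\omega)Q(\omega)=\sum_{\xi=0}^{2e-2}\kappa_\xi\,p(\xi)Q(\xi),\qquad|\kappa_\xi|\le C_d\,\omega^{2\min J-1},
$$

with rational $\kappa_\xi$ independent of $z$. The $p(\xi)$ and $Q(\xi)$ are integer linear forms in $z$, with coefficients bounded in terms of $d$.

Choose a positive integer $U\le C_dN$ with $|p(\xi)|\le U/2$ on $\mathcal C$ for all these $\xi$. The function

$$
\theta(v)=\max_{a\in\mathbb Z}\,(av-Ua^2/2)
$$

is convex, and the maximum is attained at an integer nearest to $v/U$. Therefore $\theta(UQ(\xi)\pm p(\xi))=UQ(\xi)^2/2\pm p(\xi)Q(\xi)$ on $\mathcal C$. Using the sign of $\kappa_\xi$, and writing $A_\xi=|\kappa_\xi|U/2$, we get

$$
\kappa_\xi\,p(\xi)Q(\xi)=|\kappa_\xi|\,\theta\big(UQ(\xi)\pm p(\xi)\big)-A_\xi Q(\xi)^2 .
$$

It remains to absorb the negative terms. Choose an integer $c$, depending only on $e$, such that $c\sum_{j\in J}z_j^2-\sum_\xi Q(\xi)^2$ is positive definite. Completing squares writes this form as $\sum_{l=1}^e\gamma_lb_l(z)^2$. Here the positive rationals $\gamma_l$ and the coefficients of the integer forms $b_l$ depend only on $e$. With $A=\max_\xi A_\xi$,

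$$
-\sum_\xi A_\xi Q(\xi)^2=\sum_\xi(A-A_\xi)Q(\xi)^2+A\sum_l\gamma_lb_l(z)^2-Ac\sum_{j\in J}z_j^2 .
$$

So the square contributes at most $5e$ convex functions of linear forms, minus $Ac\sum_{j\in J}z_j^2$, where $Ac\le C_dN\omega^{2\min J-1}$.

Now add all squares and the diagonal terms $\omega^{2j}z_j^2$. The remaining coefficient of $z_j^2$ is at least $\omega^{2j}(1-C_dN/\omega)$, for an integer $C_d\ge1$ independent of $\omega$. Taking $\omega=2C_dN$ makes it at least $1/2$. The excess over $z_j^2/2$ is one more convex term. All steps are explicit. □

The next lemma enforces the linear relations among the forms by the usual aggregation of equations.

**Lemma 4.** *Let $T(z)=\sum_i\omega^iz_i$ with an integer $\omega\ge N$. Let $\ell_1,\dots,\ell_m$ be integer linear forms and $\psi_1,\dots,\psi_m$ convex functions, rational at integers. Let $n'$ be $d(N-1)$ plus the sum of the ranges of the $\ell_r$ on $\mathcal C$. Then there is a program of size $(2n',d+m+1)$ whose feasible points $y$ correspond bijectively to the points $z\in\mathcal C$, with*

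$$
\beta-t(y)=T(z),\qquad\Phi(y)=\sum_r\psi_r(\ell_r(z)).
$$

**Proof.** The variables are:

- the $z_i\in[0,N-1]$, at zero cost;
- for $r\le m$, a variable $y_r$ between $0$ and the range of $\ell_r$, with cost $\psi_r(y_r+\min_{\mathcal C}\ell_r)$ at integers;
- a variable $y_{m+1}\in[0,n']$, at zero cost.

For $r\le m$ put $e_r=y_r+\min_{\mathcal C}\ell_r-\ell_r(z)$, and let $e_{m+1}$ be the sum of all variables minus $n'$. Then $|e_r|\le n'$ for all $r$. With $M=n'+2\omega^d+1$, define $t$, $\beta$ and $\alpha$ by

$$
t-\beta=-T(z)+\sum_{r=1}^{m+1}M^re_r,\qquad\alpha=\beta-\omega^d .
$$

The coefficients of each $\ell_r$ are at most $n'$ in absolute value, so the last term makes every coefficient of $t$ positive. If some $e_r\ne0$, the sum is a nonzero multiple of $M$, and $|t-\beta|>\omega^d$. Thus a point is feasible exactly when all $e_r$ vanish. Each $z\in\mathcal C$ extends uniquely to such a point. □

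**Theorem 3.** *For all sufficiently large $k$ and all $n\ge C_k$, $V(n,k)\ge n^{\Omega(k/\log k)}$. Consequently, any algorithm as in Theorem 1(b) needs $n^{\Omega(k/\log k)}$ evaluations.*

**Proof.** Apply Lemma 4 to all terms on the right of (10). The resulting program has size $(C_dN^2,O(d\log d))$, and $\Phi=(\beta-t)^2$ on $X$. Since $T$ is injective on $\mathcal C$, we obtain $N^d$ distinct points on a parabola, all of which are corners. Take the largest power of two $d$ for which there are at most $k$ variables, so that $d=\Omega(k/\log k)$. For large $n$ we may take $N=\lceil n^{1/3}\rceil$. □

**Theorem 4.** *Problem (CKP) is W[1]-hard parameterized by $k$, even when every utility is given explicitly as $f_i(x)=a_ix^2+c_ix$ with rational $a_i,c_i>0$.*

**Proof.** We reduce from deciding whether a graph on $\{0,\dots,N-1\}$ has a clique of size $d$. By adding universal vertices, we may assume that $d$ is a power of two.

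Let $\varepsilon=1/(4dN^2)$. Since $(z_i+Nz_j)^2+(z_i-Nz_j)^2=2z_i^2+2N^2z_j^2$, there are $\gamma_i\ge0$ with

$$
\frac12\sum_iz_i^2=\varepsilon\sum_{i<j}\big[(z_i+Nz_j)^2+(z_i-Nz_j)^2\big]+\sum_i\gamma_iz_i^2 .
$$

Substitute this in (10). For an integer $v$, let $\chi(v)=0$ if $v=a+Nb$ for adjacent vertices $a,b$, and $\chi(v)=1$ otherwise. The sequence $v^2+\chi(v)$ has nonnegative second differences. So we may add $\varepsilon\chi(z_i+Nz_j)$ to each term $\varepsilon(z_i+Nz_j)^2$ without losing convexity.

Lemma 4 now gives a program of size $(C_dN^2,O(d^2))$ in which

$$
(\beta-t(y))^2-\Phi(y)=-\varepsilon\sum_{i<j}\chi(z_i+Nz_j)\qquad\text{for all }y\in X.
$$

The maximum is zero exactly when the graph has a clique of size $d$. Lemma 1 with $\psi(x)=x^2$ converts the program into an instance of the stated form. The reduction takes time $C_dN^{O(1)}$. □

## 3. Application: allocating technology subsidies under tiered caps

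In the Cournot model of [13], a subsidy $x_i$ lowers the marginal cost parameter $g_i(x_i)$ of firm $i$. The equilibrium price is a decreasing function of $\sum_i1/g_i(x_i)$, and Assumption 1 of that paper makes each $1/g_i$ convex. The planner's price minimization problem (TSAP) is thus (CKP) with $f_i=1/g_i$. Suppose that the firms are divided into $k\ge3$ tiers, with one cap per tier.

**Corollary 1.** *If the values $1/g_i$ at integers are rational, of bit length at most $L$, and available by evaluation, then (TSAP) can be solved exactly in time $C_k\,n^{O(k/\log\log k)}L^{O(1)}$. The problem is W[1]-hard in $k$ even when $g_i(x)=\gamma_i(x+b_i)^{-2}$ with rational $\gamma_i,b_i>0$.*

**Proof.** The first claim is Theorem 2. For the second, each utility in Theorem 4 differs by a constant from $a_i(x+b_i)^2$, where $b_i=c_i/(2a_i)$. Take $\gamma_i=1/a_i$. □

These cost functions are shifts of the power laws offered as examples in [13]. If subsidies had to be granted in full or not at all, the planner's problem would be fixed-parameter tractable in the number of tiers, by [6]. The hardness therefore comes from the single firm that may receive part of its cap.
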